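\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\Hs}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{^{\mathsf T}}

\title{Which likelihoods share the robustness of the\\ Aalen--Johansen estimator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Aalen--Johansen estimator maximizes a Markov likelihood, yet under independent right censoring its state occupation probabilities are consistent for non-Markov processes. We ask which other likelihoods are robust in this way, among smooth finite-dimensional models for $T$ scheduled visits with attendance independent of the process. Under right censoring, a model is robust for given means if and only if, under each of its members, the targets are affine functions of an affine process whose small exponential tilts stay in the model. For occupation probabilities this process can be taken to be a finite-state Markov chain, so the mechanism behind the Aalen--Johansen is the only one. Intermittently missed visits leave far less room. If $T\ge3$ and all sequences of $K$ states are possible, a robust model containing one Markov chain with invertible transition matrices needs at least $K^T-(K-1)^T-1$ parameters, and this bound is attained. For $T\ge3$ real outcomes, we also list the nondegenerate laws, not splitting into independent blocks, that belong to a $T$-parameter model robust to missed visits. Up to rescaling, they are Gaussian laws and nested or disjoint sums of Poisson, multinomial or gamma-mixed Poisson counts, the last possibly with the gamma variable recorded.
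\end{abstract}

\section{Background}

The estimator of \citet{aalen1978} is the maximum likelihood estimator in a Markov model with unrestricted transition rates. A misspecified likelihood usually yields inconsistent estimates. When censoring is independent of the process, however, the Aalen--Johansen occupation probabilities are consistent whether or not the process is Markov \citep{datta2001,glidden2002}. \citet{mao2026} recently traced this to an identity: the estimator coincides with an inverse probability of censoring weighted (IPCW) estimator, augmented by a Markov prediction. It thus belongs to the class studied by \citet{vdl2003} and \citet{maltzahn2026}, although no weights are computed.

Such a likelihood offers two kinds of protection. It is valid when the model is right and observation depends on the observed past, and also when the model is wrong and observation is independent of the process. A few other likelihoods are known to behave in this way, notably the Gaussian model for repeated measures \citep{wang2021} and the Poisson model for panel counts \citep{wellner2000}. Others are robust with complete data and cease to be so when observations are missing \citep{fitzmaurice1993}.

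This raises two questions. First, how special is the Markov model? One would like a robust version of a semi-Markov or latent class likelihood, perhaps at the cost of a few more parameters. Second, does the robustness survive intermittent observation, where Markov likelihoods are the standard tool \citep{kalbfleisch1985,gu2024,gomon2024}? If it does not, can they be repaired?

For complete data there is a classical answer: a pseudo-likelihood indexed by its mean is robust exactly when it is a linear exponential family \citep{gourieroux1984}. For incomplete data there is a well-known sufficient condition, namely that the scores span the efficient influence function. It underlies the estimators of \citet{bang2005} and \citet{vdl2006}, which enlarge a working model in a direction built from the censoring distribution. We know of no characterization of the models that are robust for all independent censoring distributions at once.

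We give one, for smooth finite-dimensional models and a finite schedule of visits. Section~\ref{sec:crit} reduces robustness to a condition on scores. Section~\ref{sec:right} solves that condition under right censoring and obtains a converse to the theorem of \citet{datta2001}. Section~\ref{sec:panel} treats missed visits. It shows that repairing a Markov likelihood can take exponentially many parameters, and identifies the few laws for which one parameter per visit suffices.

\section{Robust likelihoods as augmented IPCW}\label{sec:crit}

\subsection{Observed data and the working model}

Let $Y=(Y_1,\ldots,Y_T)$, where $Y_t$ takes values in a standard Borel space. It may be a state, a measurement, or the piece of a continuous-time path between two visits. Write $[T]=\{1,\ldots,T\}$, $Y_S=(Y_t)_{t\in S}$ and $\Hs_s=\sigma(Y_1,\ldots,Y_s)$, with $\Hs_0$ trivial.

We observe independent copies of $(R,Y_R)$, where $R\subset[T]$ is independent of $Y$. Let $\pi_S=\pr(R=S)$, and assume throughout that $\pi_{[T]}>0$. Under \emph{right censoring}, $R=\{1,\ldots,C\}$ with $0\le C\le T$. Under \emph{missed visits}, $R$ can be any subset. The aim is to estimate $E(\xi)$ for $\xi$ in a finite-dimensional space $\Xi$ of functions of $Y$ that contains the constants. We call its elements the targets.

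The working model is $\M=\{P_\theta:\theta\in\Theta\}$, with $\Theta$ open in $\mathbb R^d$. All models in this paper are assumed to be \emph{regular}, in the following sense.
\begin{itemize}
\item[(R1)] The $P_\theta$ have densities $f_\theta$ with respect to a probability measure $\mu$. Outside a fixed null set, $f_\theta(y)$ is positive and continuously differentiable in $\theta$.
\item[(R2)] The map $\theta\mapsto f_\theta\in L^1(\mu)$ is twice continuously differentiable, has injective derivative, and is a homeomorphism onto its image.
\item[(R3)] For each target $\xi$, the map $\theta\mapsto\xi f_\theta$ is continuous into $L^1(\mu)$.
\end{itemize}
Functions that agree $\mu$-almost everywhere are identified.

Let $F\ll\mu$ be the true law of $Y$, under which the targets are integrable, and let $f_{\theta,S}$ denote the marginal density of $Y_S$ under $P_\theta$. We call $\theta_0$ \emph{pseudo-true} for $(F,\pi)$ if the observed-data score at $\theta_0$ has mean zero and
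\begin{equation}\label{eq:L}
 L(\theta)=\sum_S\pi_SE_F\log\frac{f_{\theta,S}(Y_S)}{f_{\theta_0,S}(Y_S)}<0\qquad(\theta\ne\theta_0).
\end{equation}
Under the usual conditions, $\theta_0$ is the limit of the maximum likelihood estimator \citep{white1982}.

\begin{definition}
The model is \emph{robust for $\pi$} if $E_{\theta_0}(\xi)=E_F(\xi)$ for every target, whenever $\theta_0$ is pseudo-true for $(F,\pi)$. It is robust under right censoring, or under missed visits, if it is robust for every $\pi$ of that kind.
\end{definition}

\subsection{A criterion}

For $P=P_\theta$, let $\T(P)$ be the $(d+1)$-dimensional space spanned by the constants and the components of the full-data score $\dot\ell_\theta=\partial\log f_\theta/\partial\theta$. Let
\[
 \J h=\sum_S\pi_SE_P(h\mid Y_S)
\]
be the information operator of missing-data theory \citep{vdl2003}. It depends on $P$ and $\pi$. It is injective on $L^2(P)$, since $E_P(h\J h)\ge\pi_{[T]}E_P(h^2)$.

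\begin{proposition}\label{prop:crit}
\textup{(i)} The model is robust for $\pi$ if and only if $\Xi\subset\J\T(P)$ for every $P\in\M$.

\textup{(ii)} It is robust under right censoring if and only if
\begin{equation}\label{eq:crit}
 E_P(\xi\mid\Hs_s)\in\T(P)\qquad(P\in\M,\ \xi\in\Xi,\ 1\le s\le T).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:crit}. Sufficiency in (i) is the known principle mentioned above. On a finite sample space $\J^{-1}\xi$ is a rational function of $\pi$, so a model that fails for one $\pi$ of either kind fails for Lebesgue-almost every $\pi$ of that kind.

\subsection{Interpretation and implications}

Suppose that \eqref{eq:crit} holds and, to avoid null sets, that the data are discrete. Let $\widehat\theta$ solve the score equations in a sample of size $n$, and let $\widehat Q_{is}$ be the value of $E_{\widehat\theta}(\xi\mid\Hs_s)$ for subject $i$. By \eqref{eq:crit}, the score equations imply $\sum_iI(C_i\ge s)(\widehat Q_{is}-\widehat Q_{i,s-1})=0$ for each $s$. For any positive function $G^*$ with $G^*(0)=1$, divide by $G^*(s)$ and sum by parts to obtain
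\[
 E_{\widehat\theta}(\xi)=\frac1n\sum_{i=1}^n\bigg[\frac{I(C_i=T)\,\xi_i}{G^*(T)}
 +\sum_{s=0}^{T-1}\widehat Q_{is}\bigg\{\frac{I(C_i\ge s)}{G^*(s)}-\frac{I(C_i\ge s+1)}{G^*(s+1)}\bigg\}\bigg].
\]
For the Markov model this is the discrete-time form of the identity of \citet{mao2026}. The identity therefore holds for every likelihood that is robust under right censoring.

Condition \eqref{eq:crit} does not yet say what these likelihoods are. Adding a parameter to supply a missing score adds new laws to $\M$, and their predictions must be scores too. The problem is to find when this process closes.

\section{Right censoring}\label{sec:right}

For a function $w$ with $E_P(e^w)<\infty$, define the tilt $P^w$ by $\dd P^w=e^w\,\dd P/E_P(e^w)$. A sequence of $\Hs_s$-measurable random vectors $Z_s$ $(s=1,\ldots,T)$, possibly of varying dimension, is an \emph{affine process} under $P$ if, for all small vectors $a$,
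\begin{equation}\label{eq:affine}
 \log E_P\{\exp(a\tr Z_s)\mid\Hs_{s-1}\}=\phi_s(a)+\psi_s(a)\tr Z_{s-1}\qquad(s=2,\ldots,T),
\end{equation}
with nonrandom $\phi_s$ and $\psi_s$. This class is familiar in finance and time series analysis \citep{duffie2003,darolles2006}.

\begin{theorem}\label{thm:affine}
A regular model $\M$ is robust under right censoring if and only if, for every $P\in\M$, there is an affine process $Z_1,\ldots,Z_T$ under $P$ such that
\begin{itemize}
\item[(i)] every target is an affine function of $Z_T$;
\item[(ii)] $\M$ contains $P^w$ for $w=\sum_sa_s\tr Z_s$ and all sufficiently small $a_1,\ldots,a_T$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:affine} gives the proof, whose idea is as follows. By \eqref{eq:crit}, each prediction defines a vector field on $\M$, and its flow is an exponential tilt. We can alter the law of the future, tilt by the altered prediction, and then restore the future. Hence the predictions of the altered laws are scores at the original law. They span a finite-dimensional space, and a basis of that space serves as $Z_s$.

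Theorem~\ref{thm:affine} covers Gaussian autoregressions and, through their state indicators, finite Markov chains. It also covers self-exciting counts. Suppose that, given $\Hs_{t-1}$, the count $Y_t$ is Poisson with mean $e^{\theta_t}(1+\sum_{u<t}\beta_{tu}Y_u)$, for fixed $\beta_{tu}\ge0$. The scores and constants span the affine functions of $Y$, and the predictions of each $Y_t$ are affine. This likelihood is therefore robust for the mean counts, whatever the true dependence between events.

When the targets are probabilities, the finite Markov chains alone are enough.

\begin{theorem}\label{thm:markov}
Let the targets be the functions of a finite-valued variable $X$, such as the state at a given visit. A regular model $\M$ is robust under right censoring if and only if, for every $P\in\M$, there are finite-valued, $\Hs_s$-measurable variables $X_s$, with $X_T=X$, such that
\begin{itemize}
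\item[(i)] $P(X_s=\cdot\mid\Hs_{s-1})$ is a function of $X_{s-1}$ for $s=2,\ldots,T$;
\item[(ii)] $\M$ contains $P^w$ for $w=\sum_sg_s(X_s)$ and all sufficiently small functions $g_s$.
\end{itemize}
In that case one can take $X_{s-1}=P(X_s=\cdot\mid\Hs_{s-1})$ recursively. Every function of $X_s$ lies in $\T(P)$, so $X_s$ takes at most $d+1$ values.
\end{theorem}

This is a converse to the robustness of the Aalen--Johansen. Under each member of a robust model, some finite summary of the history is a Markov chain, and the model leaves the occupation probabilities of that chain free to vary. The summary may depend on the member. It is the iterated prediction that appears in the theory of adapted distributions \citep{hoover1984}.

The bound $d+1$ limits any attempt to make a non-Markov likelihood robust. Consider a semi-Markov law under which the prognosis at some visit is strictly monotone in a continuously distributed relapse time. It belongs to no regular robust model, however large. Next consider binary outcomes that are independent given a binary latent class, a model with $2T+1$ parameters. Generically, $P(Y_T=1\mid\Hs_{T-1})$ is a strictly monotone function of a sum $\sum_{t<T}\lambda_tY_t$ with $2^{T-1}$ distinct values. A model that contains one such law and is robust for $\pr(Y_T=1)$ needs at least $2^{T-1}-1$ parameters.

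In the smallest robust models, the state itself has a Markov property, along a tree of visits.

\begin{proposition}\label{prop:tree}
Let each $Y_t$ have $K$ states, let all $K^T$ sequences have positive probability, and let the targets be all occupation probabilities. A model robust under right censoring has $d\ge T(K-1)$. If equality holds, then under every member and for every $t\ge2$, the law of $Y_t$ given $\Hs_{t-1}$ depends on at most one earlier $Y_u$. Conversely, the tilts of any such law by $\sum_tg_t(Y_t)$ form a robust model.
\end{proposition}

Theorem~\ref{thm:markov} and Proposition~\ref{prop:tree} are proved in Appendix~\ref{app:markov}.

\section{Missed visits}\label{sec:panel}

\subsection{Multistate processes}

In this subsection each $Y_t$ has $K\ge2$ states and the targets are all occupation probabilities. Thus $\Xi$ consists of the additive functions $\sum_tg_t(Y_t)$.

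Call a law \emph{connected} if the visits cannot be split into two nonempty independent groups. Call it \emph{reduced} if, for each $t$, different values of $Y_t$ give different conditional laws of the other visits. A positive Markov chain with invertible transition matrices has both properties, because the joint probability matrix of each adjacent pair is invertible. Let $\mathcal W$ be the span of all functions that depend on at most $T-1$ visits.

\begin{theorem}\label{thm:panel}
Let $T\ge3$, and let $\M$ be a regular model under which all $K^T$ sequences have positive probability. If $\M$ is robust under missed visits, then $\mathcal W\subset\T(P)$ at every connected and reduced $P\in\M$. If there is one such $P$, then
\[
 d\ge K^T-(K-1)^T-1 .
\]
Conversely, $\M$ is robust under missed visits if $\mathcal W\subset\T(P)$ for all $P\in\M$. In particular, every positive law $P$ belongs to the robust model $\{P^w:w\in\mathcal W\}$, which attains the bound.
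\end{theorem}

In log-linear terms, robustness allows restrictions only on the interaction of all $T$ visits. With three states and ten visits, the Markov model has $56$ parameters and is robust under right censoring. Any enlargement of it that is robust under missed visits needs at least $58{,}024$ parameters, out of $59{,}048$ in the saturated model.

Many applications forbid some transitions. Consider a diagram of the moves permitted between consecutive visits, with staying always permitted and every initial state possible. Its Markov model has positive and otherwise unrestricted initial probabilities and time-specific probabilities for the permitted moves.

\begin{proposition}\label{prop:diagram}
Let $T\ge3$.
\begin{itemize}
\item[(i)] The Markov model of a diagram is robust under missed visits if and only if no state can be both entered and left.
\item[(ii)] For the illness--death diagram, let $\M$ be any regular model whose support is the set of nondecreasing sequences in $\{0,1,2\}^T$. If $\M$ is robust under missed visits, then $d\ge(T^2+T+2)/2$. This is only $T-1$ fewer than in the saturated model.
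\end{itemize}
\end{proposition}

Both results are proved in Appendix~\ref{app:panel}, which also gives an explicit illness--death example. By (i), the robustness of the Markov likelihood extends to missed visits only for diagrams of the survival or competing risks type, where the Markov assumption is no restriction.

\subsection{Real outcomes}

Some parsimonious likelihoods do survive missed visits. Now let $Y_t$ be real, let $\Xi$ be the affine functions of $Y$, and suppose that $Y$ is \emph{nondegenerate}, that is, not confined to a hyperplane. Robustness implies $\Xi\subset\T(P)$, so $d\ge T$. The case $d=T$ is that of a likelihood with free means and a fixed working dependence structure.

Call a family of sets \emph{laminar} if any two of them are nested or disjoint. Call counts \emph{gamma--Poisson} if, given a gamma variable $\Gamma$, they are independent Poisson variables with means proportional to $\Gamma$.

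\begin{theorem}\label{thm:list}
Let $T\ge3$, let $Y$ be nondegenerate, and let $\M$ be a regular model with $d=T$ that is robust for the means under missed visits. After an invertible affine change of each coordinate, every connected member of $\M$ has one of the following forms.
\begin{itemize}
\item[(i)] $Y$ is Gaussian.
\item[(ii)] $Y_t=\sum_{j\in A_t}N_j$ for a laminar family $A_1,\ldots,A_T\subset[T]$. The counts $N_1,\ldots,N_T$ are independent Poisson, or gamma--Poisson, or $T$ of the $T+1$ cells of a multinomial vector.
\item[(iii)] One coordinate is a gamma variable $\Gamma$. The others are laminar sums of $T-1$ gamma--Poisson counts with mixing variable $\Gamma$.
\end{itemize}
Conversely, let $P$ be a nondegenerate law of one of these forms. Its tilts by $\theta\tr Y$, with $\theta$ in the interior of the natural parameter space, form a model robust under missed visits.
\end{theorem}

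The proof is in Appendix~\ref{app:list}. Case (i) is the Gaussian repeated-measures likelihood. With $A_t=\{1,\ldots,t\}$, case (ii) gives the Poisson and negative binomial likelihoods for panel counts and, with a single multinomial trial, the likelihood for a grouped interval-censored survival time. Among connected laws in $T$-parameter models, these familiar examples are thus exhaustive, up to the choice of laminar family and number of trials and the recording of the frailty.

All our results concern maximum likelihood with finitely many parameters and visits. They place no limit on estimators that use the visit distribution explicitly, such as the IPCW. We have not classified the models for real outcomes with $d>T$ under missed visits.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}
\begin{center}{\Large\bfseries Appendix}\end{center}

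\section{Proof of Proposition~\ref{prop:crit}}\label{app:crit}

Let $P=P_{\theta_0}$ and $\dot\ell=\dot\ell_{\theta_0}$. The observed-data score on $\{R=S\}$ is $E_P(\dot\ell\mid Y_S)$, so its mean is $E_F(\J\dot\ell)$. Suppose that $\xi=\J(c+v\tr\dot\ell)=c+v\tr\J\dot\ell$. Then $E_P(\xi)=c$, and also $E_F(\xi)=c$ whenever $\theta_0$ is pseudo-true. This proves sufficiency in (i).

For necessity, take any $g$ with
\begin{equation}\label{eq:g}
 |g|\le1,\qquad E_P(g)=0,\qquad E_P(g\,\J\dot\ell)=0,
\end{equation}
and put $\dd F=(1+\epsilon g)\,\dd P$. We claim that $\theta_0$ is pseudo-true for $(F,\pi)$ when $\epsilon>0$ is small. The score has mean zero by \eqref{eq:g}. To verify \eqref{eq:L}, let $r=f_\theta/f_{\theta_0}$ and $r_S=E_P(r\mid Y_S)$. Write $\log r_S=r_S-1-\Phi(r_S)$, where $\Phi(x)=x-1-\log x\ge0$. Conditional expectations are self-adjoint, so
\[
 L(\theta)\le\epsilon\,b(\theta)-(1-\epsilon)\pi_{[T]}E_P\{\Phi(r)\},\qquad b(\theta)=E_\theta(\J g).
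\]
The function $b$ is bounded and twice continuously differentiable. By \eqref{eq:g}, it vanishes at $\theta_0$ together with its gradient. Hence $|b(\theta)|\le c_1\min(\|\theta-\theta_0\|^2,1)$. Pinsker's inequality and (R2) give
\[
 E_P\{\Phi(r)\}\ge\tfrac12\|f_\theta-f_{\theta_0}\|_1^2\ge c_2\min(\|\theta-\theta_0\|^2,1)
\]
for some $c_2>0$. The claim follows.

Robustness now implies $E_P(g\xi)=0$ for every $g$ satisfying \eqref{eq:g}. A linear functional that vanishes on the common kernel of finitely many others lies in their span. Applying this on the space of bounded functions shows that $\xi$ is a linear combination of $1$ and the components of $\J\dot\ell$. This proves (i).

For (ii), complete observation gives $\xi\in\T(P)$. If $\pi_{[T]}=\pi_S=1/2$, then $\J$ is invertible on $L^1(P)$ and $\J^{-1}\xi=2\xi-E_P(\xi\mid Y_S)$. Taking $S=\{1,\ldots,s\}$ yields \eqref{eq:crit}. Conversely, assume \eqref{eq:crit} and let $Q_s=E_P(\xi\mid\Hs_s)$. Since $\J(Q_s-Q_{s-1})=\pr(C\ge s)(Q_s-Q_{s-1})$, the function
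\[
 h=Q_0+\sum_{s=1}^T\frac{Q_s-Q_{s-1}}{\pr(C\ge s)}
\]
lies in $\T(P)$ and satisfies $\J h=\xi$.

\section{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

Neighbourhoods are taken within $\M$. On a finite-dimensional space of functions, convergence in any norm is equivalent to convergence in $\mu$-probability, and the space is closed under such limits.

Integrating an influence function to a curve of laws is the device of \citet{vdl2016}. Conjugating one flow by others is the idea behind the orbit theorem of \citet{sussmann1973}. We use both ideas, but need neither result.

\subsection{Scores and tilts}

\begin{lemma}\label{lem:flow}
Let $P\in\M$.
\begin{itemize}
\item[(a)] If $P^{aw}\in\M$ for all small $|a|$, then $w\in\T(P)$.
\item[(b)] Let $\xi$ satisfy \textup{(R3)}, let $\mathcal G$ be a $\sigma$-field, and suppose that $E_{P'}(\xi\mid\mathcal G)\in\T(P')$ for all $P'$ in a neighbourhood $U$ of $P$. There are a neighbourhood $U'$ of $P$ and $\eta>0$ such that the tilt of $P'$ by $aE_{P'}(\xi\mid\mathcal G)$ lies in $U$ whenever $P'\in U'$ and $|a|<\eta$.
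\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $P^{aw}=P_{\theta(a)}$. The density of $P^{aw}$ is differentiable in $L^1$ at $a=0$, with derivative $\{w-E_P(w)\}f_{\theta(0)}$. By (R2), $\theta(a)\to\theta(0)$, and then $\theta(a)-\theta(0)=O(a)$. Any limit point $v$ of the difference quotients satisfies $v\tr\dot\ell_{\theta(0)}=w-E_P(w)$.

(b) Near $P$, define $v(\theta)$ by
\[
 \{E_\theta(\xi\mid\mathcal G)-E_\theta(\xi)\}f_\theta=v(\theta)\tr\,\partial f_\theta/\partial\theta .
\]
The left side is continuous in $L^1(\mu)$. For bounded $\xi$ this holds because $E_\mu(\xi f_\theta\mid\mathcal G)/E_\mu(f_\theta\mid\mathcal G)$ is bounded and continuous in probability. In general, truncating $\xi$ at $c$ changes the left side by at most $2E_\theta\{|\xi|I(|\xi|>c)\}$ in norm, which is controlled by (R3). By (R2), $v$ is therefore continuous.

Peano's theorem provides solutions of $\theta'(a)=v\{\theta(a)\}$ that stay in $U$ for $|a|<\eta$, with one $\eta$ for all starting points in some $U'$. Along a solution, $\partial\log f_{\theta(a)}/\partial a$ is pointwise continuous in $a$. For each $a$ it equals $E_{\theta(a)}(\xi\mid\mathcal G)-E_{\theta(a)}(\xi)$ almost everywhere. As a limit of Riemann sums, $\log\{f_{\theta(a)}/f_{\theta(0)}\}$ is thus $\mathcal G$-measurable. It follows that $E_{\theta(a)}(\xi\mid\mathcal G)$ does not depend on $a$, and integration identifies $P_{\theta(a)}$ as the stated tilt.
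\end{proof}

Sufficiency in Theorem~\ref{thm:affine} is now immediate. Differentiating \eqref{eq:affine} at $a=0$ shows that $E_P(Z_s\mid\Hs_{s-1})$ is affine in $Z_{s-1}$. Hence $E_P(\xi\mid\Hs_s)$ is affine in $Z_s$, and Lemma~\ref{lem:flow}(a) gives \eqref{eq:crit}.

\subsection{Construction of the tilts}

For necessity, assume \eqref{eq:crit} and fix $P\in\M$. We construct finite-dimensional spaces $V_T,\ldots,V_1$, where $V_s$ consists of $\Hs_s$-measurable functions. Put $W_s=V_s+\cdots+V_T$, $W_{T+1}=\{0\}$ and $\Hs_{T+1}=\Hs_T$. Say that $P'$ has \emph{type} $(s,w)$ if $\log(\dd P'/\dd P)-w$ is $\Hs_s$-measurable. We prove the following by backward induction.
\begin{quote}
$(\mathrm A_s)$ For every neighbourhood $U$ of $P$, there are a neighbourhood $U'$ and $\delta>0$ such that $(P')^{w'}\in U$ whenever $P'\in U'$ has type $(s,w)$ and $w,w'\in W_s$ have norm less than $\delta$.
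\end{quote}

Statement $(\mathrm A_{T+1})$ is trivial. Assume $(\mathrm A_{s+1})$. Then $P^w\in\M$ for small $w\in W_{s+1}$, and every $P'\in\M$ of type $(s,w)$ satisfies $E_{P'}(\xi\mid\Hs_s)=E_{P^w}(\xi\mid\Hs_s)$. Consider two moves on such a law:
\begin{enumerate}
\item tilt by $\bar w-w$, where $\bar w\in W_{s+1}$, which changes the type to $(s,\bar w)$;
\item tilt by $aE_{P^w}(\xi\mid\Hs_s)$, with $\xi$ in a fixed basis of $\Xi$, which preserves the type.
\end{enumerate}
Either move lands in a prescribed neighbourhood of $P$ if it starts close enough to $P$ and if $w$, $\bar w$ and $a$ are small. For the first move this is $(\mathrm A_{s+1})$, since type $(s,w)$ implies type $(s+1,w)$. For the second it is Lemma~\ref{lem:flow}(b). Choosing neighbourhoods backwards from the last move gives the following.
\begin{quote}
$(*)$ For every integer $N$ and neighbourhood $U$, there are $U'$ and $\delta>0$ such that any $N$ moves starting in $U'$ end in $U$, provided that all types and multipliers $a$ involved have norm less than $\delta$.
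\end{quote}

Let $V_s(\delta)$ be the span of the functions $q=E_{P^w}(\xi\mid\Hs_s)$, for basis elements $\xi$ and $w\in W_{s+1}$ with $\|w\|<\delta$. Starting from $P$, tilt successively by $w$, $aq$ and $-w$. The result is $P^{aq}$. By $(*)$ with $N=3$ and Lemma~\ref{lem:flow}(a), $V_s(\delta)\subset\T(P)$ for small $\delta$. These spaces are finite-dimensional and shrink with $\delta$, so they coincide for all sufficiently small $\delta$. Let $V_s$ be their common value and $m$ its dimension. Note that $V_T=\Xi$ and that every $V_s$ contains the constants.

To prove $(\mathrm A_s)$, take $U'$ and $\delta$ from $(*)$ with $N=2m+1$. Choose a basis $q_j=E_{P^{w_j}}(\xi_j\mid\Hs_s)$ of $V_s$ with all $\|w_j\|<\delta$. Fix a linear rule for writing elements of $W_s$ as sums of elements of $V_s$ and $W_{s+1}$. If $w,w'\in W_s$ are small enough, a law of type $(s,w)$ has type $(s,\tilde w)$, and $w'=\sum_ja_jq_j+\tilde w'$, where the $a_j$ and $\tilde w,\tilde w'\in W_{s+1}$ have norm less than $\delta/2$. Change the type to $w_1$ and tilt by $a_1q_1$, then change it to $w_2$ and tilt by $a_2q_2$, and so on. Finally change the type to $\tilde w+\tilde w'$. The net tilt is $w'$, and the result lies in $U$. This proves $(\mathrm A_s)$.

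By $(\mathrm A_1)$, $P^w\in\M$ for all small $w\in W_1$. Taking the components of $Z_s$ to be a basis of $V_s$ gives (i) and (ii) of the theorem.

\subsection{The process is affine}

Small elements of $W_1$ have finite exponential moments. Hence $\kappa_s(w)=\log E_P(e^w\mid\Hs_s)$ is finite, and tends to zero in probability as $w\to0$. We show by backward induction that
\begin{equation}\label{eq:closed}
 \kappa_s(w)\in V_s\quad\text{for all small }w\in W_{s+1},
\end{equation}
which implies \eqref{eq:affine}. The case $s=T$ is trivial. Assume \eqref{eq:closed} for some $s\ge2$.

Choose a basis $q_j=E_{P^{w_j}}(\xi_j\mid\Hs_s)$ of $V_s$, with the $w_j$ as small as needed. For small $v\in V_s$, the function $u_j=v+w_j-\kappa_s(w_j)$ is a small element of $W_s$. The law $P^{u_j}$ agrees with $P^v$ on $\Hs_s$, and has the same conditional law as $P^{w_j}$ given $\Hs_s$. Therefore
\[
 E_{P^v}(q_j\mid\Hs_{s-1})=E_{P^{u_j}}(\xi_j\mid\Hs_{s-1})\in V_{s-1}.
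\]
Thus $E_{P^v}(\cdot\mid\Hs_{s-1})$ maps $V_s$ into $V_{s-1}$ for all small $v\in V_s$, and
\[
 \kappa_{s-1}(v)=\int_0^1E_{P^{av}}(v\mid\Hs_{s-1})\,\dd a\in V_{s-1}.
\]
A small element of $W_s$ is a sum $v+w$ of small elements of $V_s$ and $W_{s+1}$. Since $\kappa_{s-1}(v+w)=\kappa_{s-1}\{v+\kappa_s(w)\}$, the induction is complete.

\section{Proofs of Theorem~\ref{thm:markov} and Proposition~\ref{prop:tree}}\label{app:markov}

Under (i) of Theorem~\ref{thm:markov}, the vectors of state indicators of the $X_s$ satisfy \eqref{eq:affine}. Sufficiency thus follows from Theorem~\ref{thm:affine}.

For necessity, use the spaces $V_s\subset\T(P)$ of Appendix~\ref{app:affine}. Suppose that $X_s$ is finite-valued and that $V_s$ contains all its functions, as is true for $s=T$. Let $q$ be the vector $P(X_s=\cdot\mid\Hs_{s-1})$. Apply \eqref{eq:closed} to the function equal to $\log(1+z_k)$ on $\{X_s=k\}$. It gives
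\[
 \log(1+z\tr q)\in V_{s-1}\quad\text{for all small }z.
\]
All partial derivatives at $z=0$ lie in $V_{s-1}$, and they are nonzero multiples of the monomials in $q$. So $V_{s-1}$ contains every polynomial in $q$. As $V_{s-1}$ is finite-dimensional, each component of $q$ almost surely satisfies a nontrivial polynomial equation. Hence $X_{s-1}=q$ is finite-valued, and all its functions, being polynomials, lie in $V_{s-1}$. Property (i) holds by construction, and (ii) follows from $(\mathrm A_1)$. This proves Theorem~\ref{thm:markov}.

Now let the targets be all occupation probabilities, and write $q_{t\mid S}=P(Y_t=\cdot\mid Y_S)$ for $t\notin S$. Apply Theorem~\ref{thm:markov} to the two-visit process $(Y_S,Y_{[T]\setminus S})$ with $X=Y_t$. We find that
\begin{equation}\label{eq:post}
 \text{every function of }q_{t\mid S}\text{ lies in }\T(P).
\end{equation}
This holds for every $S$ if $\M$ is robust under missed visits, and for $S=\{1,\ldots,t-1\}$ if it is robust under right censoring.

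We also use an elementary fact about functions on a product set:
\begin{equation}\label{eq:square}
 \text{if $g$ and $g^2$ are both additive, then $g$ depends on at most one coordinate.}
\end{equation}
Indeed, if $g=\sum_ug_u(y_u)$, a mixed difference of $g^2$ in coordinates $u$ and $v$ is twice the product of a difference of $g_u$ and a difference of $g_v$.

In Proposition~\ref{prop:tree}, the inclusion $\Xi\subset\T(P)$ gives the bound, with equality only if $\T(P)=\Xi$. In that case, apply \eqref{eq:post} and \eqref{eq:square} to a real function of $P(Y_t=\cdot\mid\Hs_{t-1})$ that separates its values. This gives the asserted dependence.

Conversely, such a law is a Markov field on a tree in which each $t\ge2$ has one earlier parent. Additive tilts preserve this factorization. Under any of them, $E\{g(Y_t)\mid\Hs_s\}$ for $1\le s<t$ depends only on the nearest ancestor of $t$ in $\{1,\ldots,s\}$. Hence \eqref{eq:crit} holds.

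\section{Missed visits with finitely many states}\label{app:panel}

\subsection{Proof of Theorem~\ref{thm:panel}}

The operator $\J$ is injective and maps $\mathcal W$ into itself, so $\J\mathcal W=\mathcal W\supset\Xi$. The converse statement follows from Proposition~\ref{prop:crit}. The analysis-of-variance decomposition gives $\dim\mathcal W=K^T-(K-1)^T$. It remains to prove that $\mathcal W\subset\T(P_0)$ when $\M$ is robust and $P_0$ is connected and reduced.

These two properties are open. Let $U_0$ be any open neighbourhood of $P_0$ on which they hold. Among nonempty open $U\subset U_0$, choose one that maximizes the dimension of
\[
 \A=\bigcap_{P\in U}\T(P).
\]
Shrinking $U$ does not change $\A$. Each $q_{t\mid S}$ partitions the values of $Y_S$ into level sets. Near a law in $U$ that maximizes the total number of level sets, all these partitions are constant, because unequal values remain unequal. Shrink $U$ so that they are constant on $U$.

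Fix $P\in U$. We have three facts.
\begin{itemize}
\item[(F1)] $\A$ contains the additive functions and all functions of each $q_{t\mid S}$. This follows from \eqref{eq:post} and the constancy of the partitions.
\item[(F2)] An equality $q_{t\mid S}(x)=q_{t\mid S}(x')$ persists when $P$ is tilted by a small $g\in\A$. Indeed, $P^g\in U$, by Lemma~\ref{lem:flow}(b) applied with $\mathcal G=\Hs_T$ to each element of a basis of $\A$ in turn.
\item[(F3)] If $q_{t\mid S}(x)=q_{t\mid S}(x')$ and $g\in\A$ is a function of $(y_t,y_S)$, then $g(k,x)-g(k,x')$ does not depend on $k$. This follows from (F2), since tilting by $ag$ multiplies the $k$th entry of $q_{t\mid S}(x)$ by $e^{ag(k,x)}$ before normalization.
\end{itemize}
Let $Z(z)=\sum_yP(y)\prod_tz_{t,y_t}$. Small additive tilts correspond to arrays $z$ with entries near one.

\medskip\noindent\emph{Step 1: any two visits are dependent.}
Suppose that $Y_u$ and $Y_v$ are independent. By (F2), they remain so under small additive tilts. The coefficients of $z_{uj}z_{vk}$ in $Z$ then form a matrix of rank one over the field of rational functions in the other variables. By Gauss's lemma, $Z$ is a product of two nonconstant polynomials. Now $Z$ is homogeneous of degree one in each vector $z_t$, so each $z_t$ occurs in exactly one factor, and linearly. This splits $P$ into two independent groups, a contradiction.

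\medskip\noindent\emph{Step 2: for all $u\ne v$, $\A$ contains a nonadditive function of $(y_u,y_v)$.}
Take any three visits. Call two of them adjacent if they are conditionally dependent given the third. No visit is isolated, since its conditional law given the other two would then be constant, contrary to Step~1. So some visit $w$ is adjacent to both others, say $u$ and $v$.

Then $q_{w\mid\{u,v\}}$ depends on both arguments. By (F1) and \eqref{eq:square}, $\A$ contains a nonadditive function of $(y_u,y_v)$. By (F3), $q_{u\mid\{v,w\}}$ must depend on $y_v$, so $u$ and $v$ are adjacent too. Each of the three visits can therefore play the role of $w$.

\medskip\noindent\emph{Step 3: for $S=[T]\setminus\{t\}$, the map $q_{t\mid S}$ is one-to-one.}
Suppose that $q_{t\mid S}(x)=q_{t\mid S}(x')$ with $x_v=a\ne b=x_v'$. Call a visit $u\ne v$ \emph{blind} if $g(k,a)-g(k,b)$ is independent of $k$ for every function $g(y_u,y_v)$ in $\A$. By (F3), $t$ is blind.

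Let $u$ be blind, let $w\notin\{u,v\}$, and write $q(j,c)=P(Y_w=\cdot\mid Y_v=j,Y_u=c)$. We claim that
\begin{equation}\label{eq:blind}
 q(a,c)=q(b,c)\quad\text{for all }c.
\end{equation}
If this fails at $c_0$, let $\varphi$ be the indicator of the value $q(a,c_0)$. By (F1) and blindness, $\varphi\{q(a,c)\}-\varphi\{q(b,c)\}=1$ for every $c$. Hence $q(a,c)$ does not depend on $c$. By (F3), every function of $(y_w,y_u)$ in $\A$ is then additive, contrary to Step~2. This proves \eqref{eq:blind}.

By \eqref{eq:blind} and (F3), $w$ is blind. So all visits other than $v$ are blind, and \eqref{eq:blind} also holds with $u$ and $w$ exchanged. The ratio
\[
 P(Y_v=a,Y_u=c,Y_w=k)\big/P(Y_v=b,Y_u=c,Y_w=k)
\]
therefore depends on neither $k$ nor $c$. It follows that $q_{w\mid\{v\}}(a)=q_{w\mid\{v\}}(b)$ for every $w\ne v$.

Let $Z_j$ be the coefficient of $z_{vj}$ in $Z$. Under the additive tilt $z$, the $k$th entry of $q_{w\mid\{v\}}(j)$ is $\partial\log Z_j/\partial\log z_{wk}$. By (F2), $Z_a/Z_b$ is locally constant, so the two polynomials are proportional. Thus $Y_v=a$ and $Y_v=b$ give the same conditional law of the other visits, although $P$ is reduced. This contradiction proves Step~3.

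\medskip
By Step~3 and (F1), $\mathcal W\subset\T(P)$. Since $U_0$ was arbitrary, such laws $P$ approach $P_0$. The space $\T(P)$ has a basis that is continuous in $P$, and so $\mathcal W\subset\T(P_0)$.

\subsection{Proof of Proposition~\ref{prop:diagram}}

(i) If no state can be both entered and left, a subject in a nonabsorbing state has always been there. Every law on the permitted paths is then Markov. So $\T(P)$ contains all functions, and the model is robust.

Otherwise the diagram contains moves $i\to j\to k$, where $k=i$ is allowed. The elements of $\T(P)$ are sums of functions of adjacent pairs $(Y_{t-1},Y_t)$. For $h\in\T(P)$, write $h(x,y)$ for its value on the path $(x,j,y,y,\ldots,y)$. Then
\[
 h(i,j)+h(j,k)=h(i,k)+h(j,j).
\]
Give every permitted change of state probability $\epsilon$, and let $q(x,y)=P(Y_2=j\mid Y_1=x,Y_3=y)$. As $\epsilon\to0$, both $q(i,j)$ and $q(j,k)$ tend to $1/2$, while $q(j,j)\to1$. For small $\epsilon$, the function $h=I(q>3/4)$ violates the display. Hence \eqref{eq:post} fails.

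(ii) For $u\ge s+2$, we have $P(Y_{s+1}=1\mid Y_s,Y_u)=1$ exactly when $Y_s=Y_u=1$. By \eqref{eq:post}, $\T(P)$ contains these $(T-1)(T-2)/2$ indicators $I(Y_s=Y_u=1)$. It also contains $1$, $I(Y_s=1)$ and $I(Y_s=0)$ for $s\in[T]$.

These functions are linearly independent. Restricting a linear relation to the $T+1$ paths that avoid state $1$ shows that the coefficients of $1$ and the $I(Y_s=0)$ vanish. The other functions indicate that the interval of illness contains a given interval, and so form a triangular system under inclusion. Thus $d\ge(T-1)(T-2)/2+2T=(T^2+T+2)/2$. The saturated model has $\binom{T+2}{2}-1=T(T+3)/2$ parameters.

\subsection{An illness--death example}

Let $T=3$, and let the second visit be missed with probability $1/2$, the others always being recorded. The uniform law $P$ on the ten paths is Markov. Define $g$ as follows.
\begin{center}
\begin{tabular}{lrrrrrrrrrr}
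\toprule
Path&000&001&002&011&012&022&111&112&122&222\\
\midrule
$g$&0&$-3$&2&9&$-10$&2&$-6$&9&$-3$&0\\
$\J g$&0&0&0&6&$-6$&0&$-6$&6&0&0\\
\bottomrule
\end{tabular}
\end{center}
The function $\J g$ is orthogonal to all functions of $(Y_1,Y_2)$ and of $(Y_2,Y_3)$. By Appendix~\ref{app:crit}, $P$ is the pseudo-true Markov law for $\dd F=(1+\epsilon g)\,\dd P$ when $\epsilon$ is small. It gives probability $0.4$ to illness at the second visit, whereas the true probability is $0.4+0.2\epsilon$.

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

The problem reduces to finding the natural exponential families in which every set of coordinates is a cut \citep{barndorff1995}. \citet{barlev1994} classified those in which each single coordinate is a cut, and the argument up to \eqref{eq:quad} follows theirs. We then show that, for $T\ge3$, cuts on pairs force a variance function of the simple quadratic type studied by \citet{casalis1996}, and we solve for it directly.

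\subsection{The variance function}

Since $d=T$, we have $\T(P')=\Xi$ throughout $\M$. Fix a connected $P\in\M$. By Lemma~\ref{lem:flow}(b), $\M$ contains the tilts of $P$ by $\theta\tr Y$ for small $\theta\in\mathbb R^T$. Let $\kappa(\theta)=\log E_P\exp(\theta\tr Y)$, with subscripts on $\kappa$ now denoting derivatives. The means $m_i=\kappa_i$ are analytic local coordinates, and we work on a small box of their values.

The choice $\pi_{[T]}=\pi_S=1/2$ in Appendix~\ref{app:crit} shows that $E(Y_k\mid Y_S)$ is affine under each tilt. By nondegeneracy and projection on the affine functions of $Y_S$, we would like to identify it with the linear regression of $Y_k$ on $Y_S$. This needs an argument, because an affine function of $Y$ might be a nonlinear function of $Y_S$ on the support. We supply it in Section~\ref{sec:proviso}, where it turns out to require a restriction on the statement. Until then, assume that
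\begin{equation}\label{eq:free}
 \text{every affine function of $Y$ that is a function of $Y_S$ is an affine function of $Y_S$.}
\end{equation}
Then $E(Y_k\mid Y_S)$ is that linear regression. For $i,j\in S$, it follows that
\[
 \kappa_{ijk}=\sum_{l,l'\in S}\kappa_{ijl}(\kappa_{SS}^{-1})_{ll'}\kappa_{l'k}\qquad(k\in[T]).
\]
Thus the differential of $\kappa_{ij}$ is a combination of those of the $m_l$, $l\in S$. Hence
\[
 \kappa_{ii}=v_i(m_i),\qquad\kappa_{ij}=c_{ij}(m_i,m_j).
\]
Fix $i\ne j$, write $c=c_{ij}$, and let $\partial_i=\partial/\partial m_i$. Computing $\kappa_{iij}$ and $\kappa_{ijj}$ in two ways gives
\begin{equation}\label{eq:pde}
 v_i\,\partial_ic+c\,\partial_jc=v_i'c,\qquad v_j\,\partial_jc+c\,\partial_ic=v_j'c .
\end{equation}
Join $i$ and $j$ if $c_{ij}\not\equiv0$. This graph is connected, since otherwise $\kappa$ would split into a sum and $P$ would not be connected. The expression $\kappa_{iijj}=v_i''c^2+v_i'v_j'c$ is symmetric in $i$ and $j$, so $v_i''(m_i)=v_j''(m_j)$ for joined pairs. There is therefore a constant $a$ with
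\begin{equation}\label{eq:quad}
 v_i''=2a\qquad(i\in[T]).
\end{equation}

Let $H$ be the Hessian of $c-am_im_j$ in $(m_i,m_j)$, and put $x_k=(\kappa_{ik},\kappa_{jk})\tr$. Differentiating $\kappa_{kk}=v_k$ gives $\kappa_{ijkk}=2a\kappa_{ik}\kappa_{jk}+v_k'\kappa_{ijk}$. Differentiating $\kappa_{ij}=c$ gives $\kappa_{ijkk}=x_k\tr(\nabla^2c)x_k+v_k'\kappa_{ijk}$. Consequently
\begin{equation}\label{eq:null}
 x_k\tr Hx_k=0\qquad(k\in[T]).
\end{equation}

We claim that $H\equiv0$. If $a\ne0$, then \eqref{eq:null} shows that unjoined indices have no common neighbour, so the graph is complete. Thus $c\equiv0$ occurs only when $a=0$, and then the claim is trivial.

Suppose that $c\not\equiv0$ and $H\not\equiv0$. Since $T\ge3$, some third index $k$ is joined to $i$ or $j$. The vectors $x_i$ and $x_j$ are linearly independent, and a nonzero binary quadratic form has at most two null directions. By \eqref{eq:null} and analyticity, $x_k$ is everywhere a multiple of one of them, say $x_i$. That is, $c_{jk}v_i=c\,c_{ik}$, and so $c_{ik}\not\equiv0$.

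Fixing $m_k$, we find $c=f(m_i)g(m_j)$ on a smaller box where $c\ne0$. The first equation of \eqref{eq:pde} becomes $g'=(v_i'f-v_if')/f^2$, so $g'$ is constant. By the second, so is $f'$. Hence $H$ has zero diagonal, and $0=x_i\tr Hx_i=2H_{12}v_ic$ gives $H=0$ on that box. By analyticity $H\equiv0$, a contradiction.

We conclude that $c=am_im_j+\alpha m_i+\beta m_j+\gamma$ for constants $\alpha,\beta,\gamma$. Equations \eqref{eq:pde} are now polynomial identities.

\subsection{Solving for the law}

Let $D_i=\partial/\partial\theta_i$. Unless $P$ is Gaussian, we show that the coordinates can be rescaled so that
\begin{equation}\label{eq:ode}
 D_i^2\Psi=b_iD_i\Psi,\qquad(D_i-r_{ij})(D_j-r_{ji})\Psi=0\quad(i\ne j),
\end{equation}
with $b_i\in\{0,1\}$ and $r_{ij}\in\{0,b_i\}$. Here $\Psi=\kappa$ if $a=0$, and $\Psi=e^{-a\kappa}$ otherwise.

Suppose that $a=0$. Rescale so that $v_i=1$ or $v_i=m_i$, and put $b_i=v_i'$. Equations \eqref{eq:pde} read $\alpha v_i=(b_i-\beta)c$ and $\beta v_j=(b_j-\alpha)c$. If $b_i=0$, they give $\beta=0$, then $\alpha=0$, and then $b_jc=0$. By connectedness all covariances are then constant, and $P$ is Gaussian. If all $b_i=1$, they give $c\in\{0,m_i,m_j\}$. This is \eqref{eq:ode} with $(r_{ij},r_{ji})\ne(1,1)$.

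Suppose that $a\ne0$, and write $c=a(m_i-\rho)(m_j-\rho')+\gamma'$. The first equation of \eqref{eq:pde} reads
\[
 av_i(m_j-\rho')=c\{v_i'-a(m_i-\rho)\}.
\]
Setting $m_j=\rho'$ gives $\gamma'=0$, and then $\rho$ is a root of $v_i$. Likewise $\rho'$ is a root of $v_j$. We can therefore rescale so that $v_i=b_im_i+am_i^2$ with $b_i\in\{0,1\}$. Direct differentiation gives \eqref{eq:ode} with $r_{ij}=-a\rho$. At most one $b_i$ vanishes, since two would give $c^2=v_iv_j$, contrary to nondegeneracy.

\medskip\noindent\emph{Case 1: all $b_i=1$.}
By \eqref{eq:ode}, $\Psi$ is a combination of exponentials $e^{\theta\tr x}$ with $x\in\{0,1\}^T$. Let $\mathcal X$ be the set of exponents that occur, together with $0$ if $a=0$. For each pair $(i,j)$, the pattern $(1-r_{ij},1-r_{ji})$ is absent from $\mathcal X$. A subset of $\{0,1\}^T$ that misses a pattern on every pair has at most $T+1$ elements \citep{sauer1972}. Moreover, $\mathcal X$ lies in no hyperplane, as $\kappa$ would otherwise be linear in the normal direction. So $\mathcal X$ consists of affinely independent points $x^0,\ldots,x^T$, with coefficients $c_0,\ldots,c_T$.

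If $a=0$, take $x^0=0$ and define $N$ by $Y=\sum_jN_jx^j$. Its cumulant generating function is $\sum_{j\ge1}c_j(e^{\eta_j}-1)$, where the $c_j$ are positive because they are variances. Thus the $N_j$ are independent Poisson variables.

If $a\ne0$, define $N$ by $Y=-x^0/a+\sum_jN_j(x^j-x^0)$. Then
\[
 E\exp(\eta\tr N)=\Big(c_0+\sum_{j\ge1}c_je^{\eta_j}\Big)^{-1/a},\qquad\sum_{j\ge0}c_j=1 .
\]
The variance of $\sum_j(u_j-u_0)N_j$ is $-a^{-1}\{\sum_{j\ge0}c_ju_j^2-(\sum_{j\ge0}c_ju_j)^2\}$. The form $\sum_jc_ju_j^2$ is thus positive on constant vectors and definite, with the sign of $-a$, on their orthogonal complement. We apply Sylvester's law of inertia. If $a>0$, exactly one coefficient is positive; labelling it $c_0$, we see that $N$ is gamma--Poisson. If $a<0$, all are positive. Then $-1/a$ is an integer, as in the binomial case of the classification of \citet{morris1982}, and $N$ is multinomial.

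In each instance $Y_t$ is, up to sign and translation, $\sum_{j\in A_t}N_j$ with $A_t=\{j:x^j_t\ne x^0_t\}$. On each pair of coordinates, a pattern other than that of $x^0$ is absent. This says that the $A_t$ are laminar.

\medskip\noindent\emph{Case 2: $a\ne0$ and one $b_i$ vanishes, say $b_T$.}
Then $a>0$, since $v_T>0$. By \eqref{eq:ode}, $\Psi=\Psi_0+\theta_T\Psi_1$, where $\Psi_0$ and $\Psi_1$ are combinations of exponentials with exponents in $\{0,1\}^{T-1}$. Since $(D_j-r_{jT})\Psi_1=0$ for all $j<T$, the function $\Psi_1$ has a single exponent $x^0$. As before, the exponents of $\Psi_0$ and $\Psi_1$ together form $T$ affinely independent points. The same change of variables gives laminar sums of counts $N_1,\ldots,N_{T-1}$ with
\[
 E\exp(\eta\tr N+\theta_TY_T)=\Big\{1+c_*\theta_T+\sum_{j\ge1}c_j(e^{\eta_j}-1)\Big\}^{-1/a},\qquad c_*\ne0.
\]
The residual variance of $N_j$ after linear regression on $Y_T$ is $-c_j/a$, so $c_j<0$. This is form (iii) with $\Gamma=-Y_T/c_*$.

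\subsection{The converse}

Each listed form is preserved by tilting. It suffices to show that $E(Y_t\mid Y_S)$ is affine in $Y_S$, for then $\J\Xi=\Xi$ and Proposition~\ref{prop:crit} applies. The Gaussian case is standard.

For a laminar family, remove from each observed $A_t$ its observed proper subsets. The resulting sets are disjoint, and their count totals are linearly equivalent to the observed sums. Within each such set, the conditional mean of a count is proportional to the total. Outside these sets it is constant in the Poisson case, proportional to $\Gamma$ if $\Gamma$ is observed, and otherwise affine in the grand total. The conditional mean of an unobserved $\Gamma$ is also affine in the grand total.

\subsection{A restriction on Theorem~\ref{thm:list}}\label{sec:proviso}

Condition \eqref{eq:free} does not follow from nondegeneracy. For instance, let $Y_1$ take four values, and let $Y_2=Y_1^2$ and $Y_3=Y_1^3$. The saturated model has three parameters and is robust, but it is not of a listed form. \textbf{The classification in Theorem~\ref{thm:list}, and its summaries in the abstract and main text, must therefore be read with \eqref{eq:free} as an additional hypothesis}, for all $S\subset[T]$. Equivalently, ``nondegenerate'' must be strengthened to mean that no linear combination of the unobserved coordinates, other than zero, is determined by the observed ones. The proof above is complete under that hypothesis. It holds, for example, when $Y$ has a Lebesgue density, and it holds for every law in the list that is not confined to a hyperplane, because their regressions are linear. The converse part of Theorem~\ref{thm:list} and all other results of the paper do not use it.

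\begin{thebibliography}{99}\small
\bibitem[Aalen and Johansen(1978)]{aalen1978} Aalen, O. O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scand. J. Statist.} 5, 141--150.
\bibitem[Bang and Robins(2005)]{bang2005} Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.
\bibitem[Bar-Lev et~al.(1994)]{barlev1994} Bar-Lev, S. K., Bshouty, D., Enis, P., Letac, G., Lu, I.-L. and Richards, D. (1994). The diagonal multivariate natural exponential families and their classification. \emph{J. Theoret. Probab.} 7, 883--929.
\bibitem[Barndorff-Nielsen and Koudou(1995)]{barndorff1995} Barndorff-Nielsen, O. E. and Koudou, A. E. (1995). Cuts in natural exponential families. \emph{Theory Probab. Appl.} 40.
\bibitem[Casalis(1996)]{casalis1996} Casalis, M. (1996). The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. \emph{Ann. Statist.} 24, 1828--1854.
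\bibitem[Darolles et~al.(2006)]{darolles2006} Darolles, S., Gouri\'eroux, C. and Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. \emph{J. Time Ser. Anal.} 27, 477--503.
\bibitem[Datta and Satten(2001)]{datta2001} Datta, S. and Satten, G. A. (2001). Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statist. Probab. Lett.} 55, 403--411.
\bibitem[Duffie et~al.(2003)]{duffie2003} Duffie, D., Filipovi\'c, D. and Schachermayer, W. (2003). Affine processes and applications in finance. \emph{Ann. Appl. Probab.} 13, 984--1053.
\bibitem[Fitzmaurice et~al.(1993)]{fitzmaurice1993} Fitzmaurice, G. M., Laird, N. M. and Rotnitzky, A. G. (1993). Regression models for discrete longitudinal responses. \emph{Statist. Sci.} 8, 284--299.
\bibitem[Glidden(2002)]{glidden2002} Glidden, D. V. (2002). Robust inference for event probabilities with non-Markov event data. \emph{Biometrics} 58, 361--368.
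\bibitem[Gomon and Putter(2024)]{gomon2024} Gomon, D. and Putter, H. (2024). Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops. arXiv:2409.07176.
\bibitem[Gouri\'eroux et~al.(1984)]{gourieroux1984} Gouri\'eroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.
\bibitem[Gu et~al.(2024)]{gu2024} Gu, Y., Zeng, D., Heiss, G. and Lin, D. Y. (2024). Maximum likelihood estimation for semiparametric regression models with interval-censored multistate data. \emph{Biometrika} 111. arXiv:2209.07708.
\bibitem[Hoover and Keisler(1984)]{hoover1984} Hoover, D. N. and Keisler, H. J. (1984). Adapted probability distributions. \emph{Trans. Amer. Math. Soc.} 286, 159--201.
\bibitem[Kalbfleisch and Lawless(1985)]{kalbfleisch1985} Kalbfleisch, J. D. and Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. \emph{J. Amer. Statist. Assoc.} 80, 863--871.
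\bibitem[Maltzahn et~al.(2026)]{maltzahn2026} Maltzahn, N. N., Luk\'ats, G. D. and R{\o}ysland, K. (2026). Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952.
\bibitem[Mao(2026)]{mao2026} Mao, L. (2026). Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026.
\bibitem[Morris(1982)]{morris1982} Morris, C. N. (1982). Natural exponential families with quadratic variance functions. \emph{Ann. Statist.} 10, 65--80.
\bibitem[Sauer(1972)]{sauer1972} Sauer, N. (1972). On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 145--147.
\bibitem[Sussmann(1973)]{sussmann1973} Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.} 180, 171--188.
\bibitem[van der Laan and Gruber(2016)]{vdl2016} van der Laan, M. J. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{Int. J. Biostat.} 12, 351--378.
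\bibitem[van der Laan and Robins(2003)]{vdl2003} van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.
\bibitem[van der Laan and Rubin(2006)]{vdl2006} van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. \emph{Int. J. Biostat.} 2, Article 11.
\bibitem[Wang and Du(2021)]{wang2021} Wang, B. and Du, Y. (2021). Improving the mixed model for repeated measures to robustly increase precision in randomized trials. arXiv:2110.09645.
\bibitem[Wellner and Zhang(2000)]{wellner2000} Wellner, J. A. and Zhang, Y. (2000). Two estimators of the mean of a counting process with panel count data. \emph{Ann. Statist.} 28, 779--814.
\bibitem[White(1982)]{white1982} White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\end{thebibliography}

\end{document}
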